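\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\qed{\hfill\vrule height5pt width5pt depth0pt}
\def\one#1{1_{\{#1\}}}
\def\G{\mathcal{G}}
\newcommand{\proof}{\noindent{\bf Proof:\ }}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\title{A Pollaczek-Khinchine formula for storage processes driven by a modulated spectrally positive L\'evy input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be the reflection at zero of $\int I(s-)dX(s)$, where $X$ is a one-dimensional L\'evy process with negative mean and no negative jumps, and $I$ is any adapted c\`adl\`ag process with values in $[a,b]\subset(0,\infty)$. Weight time by $I$. We show that if the content is removed last in, first out, and each part of it is divided by the value of $I$ at its arrival, then the long run law of the total is a.s.\ the Pollaczek-Khinchine law of $X$. An integral test decides when the lower bound on $I$ can be dropped. We also find all possible long run laws of $Z$ itself. They form the closure of the laws of integrals of $[a,b]$-valued adapted processes against the killed ladder height process of $X$. With negative jumps and a finite negative mean, the resulting tail bounds hold up to constant factors.
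\end{abstract}

\section{Introduction}

In \cite{kb} Kella and Boxma extend the martingale of \cite{kw} to L\'evy-type inputs $\tilde X=\int I(s-)dX(s)$. When there are no negative jumps, the means are finite and $I$ has a time average, they find the limit of $t^{-1}\int_0^t\varphi(I(s))e^{-Z(s)}ds$, where $Z$ is the reflected process and $\varphi$ is the Laplace-Stieltjes exponent of $X$. They close by noting that for constant $I$ this is the Pollaczek-Khinchine formula. We ask what the formula is when $I$ is not constant. The factor $\varphi(I(s))$ then stays inside the integral, and the long run law of $Z$ depends on $I$ and need not exist.

Our first goal is to show that the formula nevertheless holds exactly, in suitable units. Let $X$ be one-dimensional, with no negative jumps and $\mu=-EX(1)>0$, and let $0<a\le I\le b$. Regard the content as a stack which is served from the top. Divide each layer by the value that $I$ had when the layer arrived, and call the total $W(t)$. Then, whatever the adapted process $I$ is,
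\begin{equation}\label{PK}
\frac{\int_0^tI(s)e^{-\alpha W(s)}ds}{\int_0^tI(s)ds}\to\frac{\alpha\mu}{\varphi(\alpha)}\qquad\mbox{for all }\alpha>0,\mbox{ a.s.}
\end{equation}
The right side is the transform of $W^*=\sup_tX(t)$. In particular, the weighted long run laws of $Z$ lie stochastically between $aW^*$ and $bW^*$.

The second goal is to identify these laws. It is classical that $W^*$ is distributed as $H(T)$, where $H$ is the ladder height subordinator and $T$ is an independent exponential time. We show that the weighted long run laws of $Z$, as $I$ varies, form exactly the closure of the laws of $\int_{(0,T]}A(s-)dH(s)$, with $A$ adapted and $[a,b]$-valued. When $I=\sigma(Z)$ for a smooth $\sigma$ with bounded derivative, the law is that of $V(T)$, where $dV=\sigma(V_-)dH$ and $V(0)=0$.

The earlier distributional results known to us assume some structure for the modulation. Markov modulation is treated in \cite{ak} and alternating inputs in \cite{bk}. State dependent rates lead to integral equations of Volterra type; see \cite{hr,bbbk} for compound Poisson input and \cite{bo} for general L\'evy-type generators. For Brownian input and $I=\sigma(Z)$ our formula reduces to the classical speed measure. For constant $I$, the use of a stack to explain the Pollaczek-Khinchine formula comes from the preemptive last in, first out queue (e.g., \cite{cn}). Its L\'evy version is the exploration process of \cite{ll}, whose invariant measure and martingales are studied in \cite{dl,ad}. Functionals obtained by integrating along the stack, like our $F$ below, appear for the Brownian snake in \cite{ds}. The new point here is the insensitivity to an arbitrary adapted integrand, under which the stack need be neither Markovian nor stationary.

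In Section~\ref{sec:mart} we build a version of the martingale of \cite{kb} whose Laplace parameter is itself an adapted process. In Section~\ref{sec:PK} we prove (\ref{PK}) and determine when it holds without a lower bound on $I$. Section~\ref{sec:laws} describes the long run laws of $Z$, and Section~\ref{sec:neg} admits negative jumps. Section~\ref{sec:mart} allows a multidimensional $X$, while the later sections do not. The system always starts empty.

\section{A martingale with an adapted exponent}\label{sec:mart}

Let $X=(X_1,\ldots,X_K)$ be a L\'evy process with respect to a standard filtration. Until Section~\ref{sec:neg} it has no negative jumps, and $\varphi(\alpha)=\log Ee^{-\alpha^TX(1)}$ for $\alpha\ge0$. An {\em integrand} is a bounded, nonnegative, adapted c\`adl\`ag process $I=(I_1,\ldots,I_K)$. Put
\[
\tilde X(t)=\sum_{k=1}^K\int_{(0,t]}I_k(s-)dX_k(s),\qquad L(t)=-\inf_{s\le t}\tilde X(s),\qquad Z=\tilde X+L .
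\]
Then $L$ is continuous and $dL$ is carried by $\{Z=0\}$. By Lemma~3, Theorem~2 and Section~4 of \cite{kb},
\begin{equation}\label{M}
M(t)=\int_0^t\varphi(I(s))e^{-Z(s)}ds+1-e^{-Z(t)}-L(t)
\end{equation}
is a square integrable martingale, $M(t)/t\to0$ a.s., and its predictable quadratic variation is $\langle M\rangle(t)=\int_0^t(\varphi(2I(s))-2\varphi(I(s)))e^{-2Z(s)}ds$.

We also use the usual strong law for a locally square integrable martingale $Q$. If $\Gamma\ge1$ is continuous, nondecreasing and adapted, then a.s.
\begin{equation}\label{slln}
\int_0^\infty\Gamma^{-2}d\langle Q\rangle<\infty\quad\Longrightarrow\quad Q(t)=o(\Gamma(t))+O(1).
\end{equation}

For $s\le t$ let $m_t(s)=\inf_{s\le r\le t}Z(r)$. This is the part of the stack at time $t$ that had arrived by time $s$. It is right continuous and nondecreasing in $s$, from $m_t(0)=0$ to $m_t(t)=Z(t)$. For a c\`adl\`ag $\theta$ and $0\le y\le\infty$ define
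\begin{equation}\label{Theta}
\Theta(t,y)=\int_{(0,t]}\theta(s-)\,d_s\big(m_t(s)\wedge y\big),\qquad\Theta(t)=\Theta(t,\infty).
\end{equation}
Thus $\Theta(t,y)$ is the value of the stack below height $y$, when each layer keeps the price $\theta$ at which it arrived.

\begin{Lemma}\label{cont}
The function $\Theta(\cdot,y)$ is c\`adl\`ag. If paths $(Z_n,\theta_n)$ converge to $(Z,\theta)$ locally uniformly, then $\Theta_n(t,y)\to\Theta(t,y)$ uniformly in $y$ and locally uniformly in $t$.
\end{Lemma}

\proof
Fix a bounded time interval. If $\theta$ is a step function, equal to $c_j$ on $[t_j,t_{j+1})$, then
\[
\Theta(t,y)=\sum_jc_j\big(m_t(t_{j+1}\wedge t)\wedge y-m_t(t_j\wedge t)\wedge y\big).
\]
This is c\`adl\`ag in $t$, and Lipschitz in $Z$ for the supremum norm, uniformly in $t$ and $y$. Changing $\theta$ by at most $\epsilon$ changes $\Theta(t,y)$ by at most $\epsilon Z(t)$. Both claims follow, since a c\`adl\`ag function is a uniform limit of step functions.\qed

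\begin{Theorem}\label{mart}
Let $I$ be an integrand. Let $\theta$ be a real adapted c\`adl\`ag process such that $\theta I$ is bounded and $\theta\ge\theta_0$ for a constant $\theta_0>0$. Put $F(t)=\int_0^{Z(t)}e^{-\Theta(t,y)}dy$. Then $0\le F\le1/\theta_0$, and
\begin{equation}\label{N}
N(t)=\int_0^t\frac{\varphi(\theta(s)I(s))}{\theta(s)}e^{-\Theta(s)}ds+F(t)-L(t)
\end{equation}
is a square integrable martingale with
\begin{equation}\label{NN}
\langle N\rangle(t)=\int_0^t\frac{\varphi(2\theta(s)I(s))-2\varphi(\theta(s)I(s))}{\theta(s)^2}e^{-2\Theta(s)}ds .
\end{equation}
Moreover, $N(t)/t\to0$ a.s.\ and in $L^2$.
\end{Theorem}

\proof
The bound on $F$ holds because $\Theta(t,y)\ge\theta_0y$ for $y\le Z(t)$.

Suppose first that $(I,\theta)$ is constant between stopping times which increase to infinity. Consider one interval $[\tau,\tau')$, on which it equals $(u,c)$. For $t\ge\tau$ let
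\[
\ell(t)=-\inf_{\tau\le s\le t}u^T(X(s)-X(\tau)),\qquad R(t)=u^T(X(t)-X(\tau))+\ell(t),
\]
and let $S(t)=(Z(\tau)-\ell(t))^+$. For $\tau\le t\le\tau'$ we have
\[
Z(t)=S(t)+R(t),\qquad m_t(\tau)=S(t),\qquad L(t)-L(\tau)=(\ell(t)-Z(\tau))^+ ,
\]
and $m_t(s)=m_\tau(s)\wedge S(t)$ for $s\le\tau$. With $G(t)=e^{-\Theta(\tau,S(t))}$, it follows that $e^{-\Theta(t)}=G(t)e^{-cR(t)}$ and
\begin{equation}\label{split}
F(t)-L(t)=\left(\int_0^{S(t)}e^{-\Theta(\tau,y)}dy-L(t)\right)+G(t)\frac{1-e^{-cR(t)}}{c}.
\end{equation}
The term in parentheses has differential $-G\,d\ell$. This is clear while $S>0$, and once $S=0$ we have $G=1$ and $dL=d\ell$. The process $G$ is continuous and nondecreasing, and $dG$, like $d\ell$, is carried by $\{R=0\}$. Hence $(1-e^{-cR})dG=0$, and integration by parts in (\ref{split}) gives
\[
dN=\frac Gc\Big(\varphi(cu)e^{-cR}dt+d(1-e^{-cR})-c\,d\ell\Big)=\frac Gc\,dM ,
\]
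where $M$ is the martingale (\ref{M}) of the integrand $cu1_{[\tau,\infty)}$. Adding over the intervals shows that $N$ is a locally square integrable martingale which satisfies (\ref{NN}). The right side of (\ref{NN}) is at most $Ct$, where $C$ depends only on $X$, $\theta_0$ and the bound on $\theta I$. So $N$ is a square integrable martingale.

In general, let $\tau_0=0$ and
\[
\tau_{j+1}=\inf\{t>\tau_j:\ \|I(t)-I(\tau_j)\|+|\theta(t)-\theta(\tau_j)|>1/n\},
\]
and let $(I^n,\theta^n)=(I(\tau_j),\theta(\tau_j))$ on $[\tau_j,\tau_{j+1})$. These pairs obey the same bounds as $(I,\theta)$ and converge to it uniformly. Along a subsequence the stochastic integrals, and therefore $Z^n$ and $L^n$, converge a.s.\ locally uniformly. By Lemma~\ref{cont}, $N^n$ and $\langle N^n\rangle$ converge in the same sense to the right sides of (\ref{N}) and (\ref{NN}). The jumps of $N^n$ are bounded by $1/\theta_0$ and $\langle N^n\rangle(t)\le Ct$, so $\sup_nEN^n(t)^4<\infty$ by the Burkholder-Rosenthal inequality. The martingale property of $N^n$ and of $(N^n)^2-\langle N^n\rangle$ thus passes to the limit.

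The last claim follows from $EN(t)^2\le Ct$ and (\ref{slln}) with $\Gamma(t)=1+t$.\qed

\medskip
For $\theta\equiv1$ we have $\Theta=Z$ and $F=1-e^{-Z}$, so that $N=M$. The point of the extension is that $\theta$ can be chosen to keep $\varphi(\theta I)$ constant.

\section{$W$ obeys the Pollaczek-Khinchine formula}\label{sec:PK}

From now on $K=1$. Write $\Sigma$ for the Gaussian variance of $X$ and $\nu$ for its L\'evy measure, and put $\bar\nu(x)=\nu(x,\infty)$ and $\Lambda(t)=\int_0^tI(s)ds$. Call $I$ {\em positive} if $\inf_{s\le t}I(s)>0$ for each $t$. For such $I$ define
\[
W(t)=\int_{(0,t]}\frac{d_sm_t(s)}{I(s-)} .
\]
Throughout, $0<a\le b<\infty$. If $a\le I\le b$, then
\begin{equation}\label{sand}
aW(t)\le Z(t)\le bW(t).
\end{equation}

\begin{Lemma}\label{ratio}
Let $I\le b$ be a positive integrand, let $\alpha>0$ satisfy $\varphi(\alpha)>0$, and put $J(t)=\int_0^tI(s)e^{-\alpha W(s)}ds$. Then
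\[
J(t)/L(t)\to\alpha/\varphi(\alpha)\qquad\mbox{a.s.\ on }\{L(\infty)=\infty\}.
\]
If $\zeta=\inf\{t:L(t)>1\}$, then $EJ(\zeta)^2$ is bounded by a constant depending only on $X$, $\alpha$ and $b$.
\end{Lemma}

\proof
Apply Theorem~\ref{mart} with $\theta=\alpha/I$, so that $\Theta=\alpha W$. With $c=\varphi(\alpha)/\alpha$ we get $N=cJ+F-L$, where $0\le F\le b/\alpha$. By (\ref{NN}), $d\langle N\rangle\le C\,dJ$ with $C=b(\varphi(2\alpha)-2\varphi(\alpha))/\alpha^2$. Now (\ref{slln}) with $\Gamma=1+J$ gives $cJ-L=o(J)+O(1)$, which proves the first claim.

Optional stopping gives $cEJ(\zeta\wedge t)\le1$, and so $EN(\zeta\wedge t)^2\le C/c$. Since $cJ(\zeta\wedge t)\le N(\zeta\wedge t)+1$, the second claim follows.\qed

\medskip
For the rest of the paper assume that $\mu=-EX(1)\in(0,\infty)$. We will need
\begin{equation}\label{rate}
\tilde X(t)/\Lambda(t)\to-\mu\quad\mbox{a.s.}
\end{equation}
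When $\Lambda(\infty)=\infty$, this implies that $L/\Lambda\to\mu$ and $Z/\Lambda\to0$. Lemma~4 of \cite{kb} states that $\tilde X(t)+\mu\Lambda(t)=o(t)$ a.s., even if $X$ has negative jumps. So (\ref{rate}) holds whenever $a\le I\le b$. Without a lower bound on $I$ it is more delicate.

Define the weighted occupation law $\rho_t$ of $Z$ by
\[
\rho_t(f)=\frac1{\Lambda(t)}\int_0^tI(s)f(Z(s))ds .
\]

\begin{Theorem}\label{main}
Let $X$ be one-dimensional, with no negative jumps and $\mu>0$.
\begin{enumerate}
\item[(i)] The limit (\ref{PK}) holds for every integrand with $a\le I\le b$.
\item[(ii)] It holds for every positive integrand with $\Lambda(\infty)=\infty$ a.s.\ if and only if
\begin{equation}\label{test}
\int_1^\infty\frac{h(y)}y\,dy<\infty,\qquad\mbox{where }h(y)=\sup_{x\ge y}x\bar\nu(x).
\end{equation}
If (\ref{test}) fails, there is a deterministic such integrand for which a.s.\ $\rho_t$ is not tight as $t\to\infty$.
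\end{enumerate}
\end{Theorem}

\proof
Since $\varphi(\alpha)\ge\mu\alpha>0$, Lemma~\ref{ratio} shows that (\ref{rate}) implies (\ref{PK}), first for rational $\alpha$ and then, by monotonicity, for all $\alpha$. This proves (i).

Assume (\ref{test}). We prove (\ref{rate}), and by scaling we may take $I\le1$. Let $\Gamma=1+\Lambda$ and $r(s)=\Gamma(s)/I(s-)\ge\Gamma(s)$, and note that $ds/r=d\Gamma/\Gamma$. Splitting each jump $x$ of $X$ as $x\wedge r+(x-r)^+$ gives
\begin{align*}
\tilde X(t)+\mu\Lambda(t)=Q(t)&+\sum_{s\le t}I(s-)(\Delta X(s)-r(s))^+\\
&-\int_0^tI(s)\int_{r(s)}^\infty\bar\nu(x)\,dx\,ds .
\end{align*}
Here $Q$ is a locally square integrable martingale with $d\langle Q\rangle=I^2U(r)ds$, where $U(y)=\Sigma+\int(x\wedge y)^2\nu(dx)$. The last term is $o(\Lambda(t))$, because $r(s)\to\infty$. The sum has a.s.\ finitely many nonzero terms, because
\[
\int_0^\infty\bar\nu(r)\,ds=\int_0^\infty r\bar\nu(r)\frac{d\Gamma}\Gamma\le\int_1^\infty\frac{h(y)}y\,dy .
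\]
For $y\ge1$ we have $U(y)=U(1)+2\int_1^yx\bar\nu(x)dx\le\bar U(y)$, where $\bar U(y)=U(1)+2\int_0^yh(x\vee1)dx$. The function $\bar U(y)/y$ is nonincreasing, so
\[
\int_0^\infty\frac{d\langle Q\rangle}{\Gamma^2}=\int_0^\infty\frac{U(r)}r\frac{d\Gamma}\Gamma\le\int_1^\infty\frac{\bar U(y)}{y^2}dy=\bar U(1)+2\int_1^\infty\frac{h(y)}y\,dy .
\]
By (\ref{slln}), $Q=o(\Lambda)$, and (\ref{rate}) follows.

Now suppose that (\ref{test}) fails, so that $\sum_nh(2^n)=\infty$. Choose $r_n\ge2^n$, $n\ge0$, with $\sum_nr_n\bar\nu(r_n)=\infty$. Let $t_0=0$ and $t_{n+1}=t_n+r_n$, and let $I=2^n/r_n$ on $[t_n,t_{n+1})$. Then $0<I\le1$ and $\Lambda(t_n)=2^n-1$. Let $\beta_n$ be the first time in $(t_n,t_{n+1})$ at which $\Delta X>r_n$, with $\beta_n=\infty$ if there is none. By the second Borel-Cantelli lemma infinitely many $\beta_n$ are finite. For these, $Z(\beta_n)>2^n$ and $\Lambda(\beta_n)\le2^{n+1}$.

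By convexity $\varphi(I)\le I\varphi(1)$, so $e^{-\tilde X-\varphi(1)\Lambda}$ is a supermartingale. Put $c=1/(4\varphi(1))$. By the maximal inequality, the probability that $\beta_n<\infty$ and $\tilde X$ then falls by $2^{n-1}$ before $\Lambda$ has grown by $c2^n$ is at most $\exp(-2^{n-2})$. This is summable. Hence, a.s., for infinitely many $n$ we have $Z\ge2^{n-1}$ from $\beta_n$ until $\Lambda$ has grown by $c2^n$. Therefore
\[
\limsup_{t\to\infty}\rho_t(x,\infty)\ge c/(2+c)\qquad\mbox{for every }x .
\]
Since $W\ge Z$, the weighted occupation laws of $W$ are not tight either, and (\ref{PK}) fails.\qed

\medskip
The law of $W^*$ has no atoms in $(0,\infty)$ (e.g., Chapter~VII of \cite{bertoin}). Thus (\ref{PK}) and (\ref{sand}) give the following bounds, which are attained by $I\equiv a$ and $I\equiv b$.

\begin{Corollary}\label{bounds}
Under the assumptions of Theorem~\ref{main}(i), a.s., for all $x>0$,
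\[
P(aW^*>x)\le\liminf_{t\to\infty}\rho_t(x,\infty)\le\limsup_{t\to\infty}\rho_t(x,\infty)\le P(bW^*>x).
\]
\end{Corollary}

\begin{Remark}\rm
Condition (\ref{test}) holds if $x\bar\nu(x)$ is eventually nonincreasing. It also holds if $\int_1^\infty x\log x\,\nu(dx)<\infty$, which is the sufficient condition of \cite{jop} for the strong law with bounded weights; our truncation follows theirs. It fails for $\nu=\sum_{k\ge1}k^{-2}x_k^{-1}\delta_{x_k}$ with $x_k=e^{k^2}$, although the mean is finite, since $h(y)\ge k^{-2}$ for $y<x_k$. So scaling down a stable net input can destroy the tightness of $\rho_t$.
\end{Remark}

\section{The long run laws of $Z$ and integrals against the ladder process}\label{sec:laws}

Integration by parts in the L\'evy-Khintchine formula gives $\varphi(\alpha)=\mu\alpha(1+\eta(\alpha))$. Here $\eta$ is the Laplace exponent of a subordinator $H$ with drift $\delta=\Sigma/(2\mu)$ and L\'evy measure $\Pi(dy)=\bar\nu(y)dy/\mu$. If $T$ is an independent exponential variable with mean one, then $H(T)$ has the law of $W^*$.

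Let $\mathcal V$ be the weak closure of the set of laws of
\begin{equation}\label{ladder}
\int_{(0,T]}A(s-)dH(s).
\end{equation}
Here $A$ is c\`adl\`ag, $[a,b]$-valued and adapted to some filtration in which $H$ is a L\'evy process, and $T$ is independent of $(A,H)$. Randomizing at time zero shows that $\mathcal V$ is convex.

A {\em feedback} is a $\mathcal C^2$ function $\sigma:\mathbb R\to[a,b]$ with bounded derivative. Let $\rho^\sigma$ be the law of $V(T)$, where $V(t)=\int_{(0,t]}\sigma(V(s-))dH(s)$. The reflection map is Lipschitz, so there is a unique integrand with $I=\sigma(Z)$ (Theorem~V.7 of \cite{protter}).

Let $\mathcal D$ consist of the bounded Lipschitz functions on $\mathbb R_+$, which are also required to be $\mathcal C^1$ if $\delta>0$. For $g\in\mathcal D$ put
\begin{equation}\label{gen}
\G_ug(z)=\delta ug'(z)+\mathcal J_ug(z),\qquad\mathcal J_ug(z)=\int\big(g(z+uy)-g(z)\big)\Pi(dy),
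\end{equation}
omitting the first term if $\delta=0$. This is the generator of $uH$. It is a bounded continuous function of $(u,z)\in[a,b]\times\mathbb R_+$. Call a probability measure $\pi$ on this set {\em balanced} if
\begin{equation}\label{bal}
\int\big(g(z)-\G_ug(z)\big)\pi(du,dz)=g(0)\qquad\mbox{for all }g\in\mathcal D .
\end{equation}
We use the occupation measure method of stochastic control (e.g., \cite{stock}). The observation is that the time average problem for $Z$ and the discounted problem for (\ref{ladder}) lead to the same constraint (\ref{bal}).

\begin{Lemma}\label{balanced}
The joint law of $A(T)$ and (\ref{ladder}) is balanced. If $a\le I\le b$, then a.s.\ the measures $\pi_t=\Lambda(t)^{-1}\int_0^tI(s)\delta_{(I(s),Z(s))}ds$ are tight as $t\to\infty$ and all their limit points are balanced.
\end{Lemma}

\proof
It suffices to check (\ref{bal}) for $g(z)=e^{-nz}$, $n\ge1$. Indeed, polynomials in $e^{-z}$ approximate any compactly supported $\mathcal C^1$ function uniformly, together with its derivative. Smoothing, cutting off and dominated convergence then give all of $\mathcal D$.

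For $V(t)=\int_{(0,t]}A(s-)dH(s)$, It\^o's formula gives
\[
Eg(V(t))-g(0)=E\int_0^t\G_{A(s)}g(V(s))ds .
\]
Integrating against $e^{-t}dt$ proves the first claim. Tightness follows from Corollary~\ref{bounds}. Finally, $g(z)-\G_ug(z)=\varphi(nu)e^{-nz}/(\mu nu)$, so (\ref{M}) for the integrand $nI$ gives
\[
\int(g-\G_ug)\,d\pi_t=\frac{\int_0^t\varphi(nI(s))e^{-nZ(s)}ds}{\mu n\Lambda(t)}=\frac{nL(t)+o(t)}{\mu n\Lambda(t)}\to1=g(0).
\]
\qed

\begin{Lemma}\label{unique}
If $\sigma$ is a feedback and $\pi$ is a balanced measure carried by $\{u=\sigma(z)\}$, then the $z$-marginal $\rho$ of $\pi$ is $\rho^\sigma$.
\end{Lemma}

\proof
Write $\G_{\sigma(z)}g(z)=\G^0g(z)+\G^1g(z)$, where $\G^1$ is the part of the integral in (\ref{gen}) with $y>1$. Let $H^0$ be $H$ without its jumps larger than one, and let $V_z$ solve $V_z(t)=z+\int_{(0,t]}\sigma(V_z(s-))dH^0(s)$. By Theorem~V.39 of \cite{protter}, $V_z(t)$ is $\mathcal C^1$ in $z$, and its derivative is the stochastic exponential of $\int\sigma'(V_z(s-))dH^0(s)$. The modulus of this is at most $\exp(\|\sigma'\|_\infty H^0(t))$, whose mean is $e^{ct}$ for some finite $c$.

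Fix $\lambda>c+1+\Pi(1,\infty)$ and let $\mathcal Rf(z)=\int_0^\infty e^{-\lambda t}Ef(V_z(t))dt$. If $f$ is bounded and $\mathcal C^1$ with bounded derivative, then so is $g=\mathcal Rf$. It\^o's formula and the Markov property then give $\lambda g-\G^0g=f$. By (\ref{bal}),
\[
\rho(f)=g(0)+\rho\big((\lambda-1)g+\G^1g\big).
\]
That is, $\rho=\delta_0\mathcal R+\rho\,\mathcal Q\mathcal R$, where $\mathcal Q=(\lambda-1)\mathrm{Id}+\G^1$ is a nonnegative kernel of mass $\lambda-1$. As $\mathcal Q\mathcal R$ has mass $(\lambda-1)/\lambda<1$, this equation has at most one finite solution. By Lemma~\ref{balanced} the same argument applies to $\rho^\sigma$, so $\rho=\rho^\sigma$.\qed

\begin{Lemma}\label{dual}
If $\pi$ is balanced and $f$ is bounded and Lipschitz, then $\int f(z)\pi(du,dz)\le\sup_\sigma\rho^\sigma(f)$, where the supremum is over all feedbacks.
\end{Lemma}

\proof
We first find $v\in\mathcal D$ with
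\begin{equation}\label{hjb}
v=f+\max_{a\le u\le b}\G_uv .
\end{equation}
Let $\G^n_u=\delta uD_n+\mathcal J^n_u$, where $D_ng(z)=n(g(z+1/n)-g(z))$ and $\mathcal J^n_u$ integrates only over $y>1/n$. For $\lambda>\delta bn+\Pi(1/n,\infty)$, the function $g+\G^n_ug/\lambda$ is an average of translates of $g$. Hence
\[
g\mapsto\frac{f+\lambda\sup_u(g+\G^n_ug/\lambda)}{1+\lambda}
\]
is a contraction in the supremum norm. It preserves the set of functions whose norm and Lipschitz constant are at most those of $f$. Its fixed point $v_n$ lies in this set and satisfies $v_n=f+\sup_u\G^n_uv_n$.

Along a subsequence $v_n\to v$ locally uniformly. The jump integrands are dominated by a multiple of $y\wedge1$, so $\mathcal J^n_uv_n(z)\to\mathcal J_uv(z)$ uniformly in $u$ and locally uniformly in $z$. If $\delta=0$, this gives (\ref{hjb}). If $\delta>0$, the equation for $v_n$ reads
\[
D_nv_n=\inf_u\frac{v_n-f-\mathcal J^n_uv_n}{\delta u}.
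\]
The right side converges locally uniformly to the continuous function $w=\min_u(v-f-\mathcal J_uv)/(\delta u)$. Integrating over $[0,z]$ shows that $v'=w$. Thus $v\in\mathcal D$ and (\ref{hjb}) holds.

By (\ref{hjb}) and (\ref{bal}), $\int f\,d\pi\le v(0)$. It remains to find feedbacks with $\rho^\sigma(f)$ close to $v(0)$. The function $d(u,z)=v(z)-f(z)-\G_uv(z)$ is bounded and continuous, with $\min_ud(u,z)=0$. By Lemma~\ref{balanced},
\[
v(0)-\rho^\sigma(f)=\int d(\sigma(z),z)\rho^\sigma(dz).
\]
Given $\epsilon>0$, choose $r>0$ with $P(bW^*>r)\le\epsilon$. Since $V\le bH$, every feedback has $\rho^\sigma(r,\infty)\le\epsilon$. By uniform continuity there is an $[a,b]$-valued step function $\sigma_0$, with $k$ jumps, all in $(0,r)$, such that $d(\sigma_0(z),z)\le\epsilon$ on $[0,r]$. Turn it into a feedback $\sigma$ by changing it on $k$ intervals $B_j\subset(0,r)$ of length $a\gamma$. It is enough to show that $\rho^\sigma(B_j)\to0$ as $\gamma\to0$, uniformly in $\sigma$.

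Once $V$ has reached $B_j$, it is beyond $B_j$ as soon as $H$ has grown by more than $\gamma$. The strong Markov property therefore gives $\rho^\sigma(B_j)\le P(H(T)\le\gamma)$. This tends to zero unless $\delta=0$ and $\Pi$ is finite. In that case $V(T)\in B_j$ requires a jump into $B_j$ during $(0,T]$. The expected number of such jumps is at most $\Pi(0,\gamma)$, because $\Pi$ has a nonincreasing density. This also tends to zero.\qed

\begin{Theorem}\label{laws}
Let $X$ be one-dimensional, with no negative jumps and $\mu>0$.
\begin{enumerate}
\item[(i)] If $a\le I\le b$, then a.s.\ $\rho_t$ is tight as $t\to\infty$ and all its weak limit points belong to $\mathcal V$.
\item[(ii)] If $I=\sigma(Z)$ for a feedback $\sigma$, then $\rho_t\to\rho^\sigma$ weakly, a.s. Hence the unweighted long run law of $Z$ is proportional to $\rho^\sigma(dz)/\sigma(z)$.
\item[(iii)] For every $\rho\in\mathcal V$ there is an integrand with $a\le I\le b$ such that $\rho_t\to\rho$ weakly, a.s.
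\end{enumerate}
\end{Theorem}

\proof
Let $\mathcal K$ be the closed convex hull of the laws $\rho^\sigma$. Bounded Lipschitz functions generate the weak topology on probability measures. So, by Lemma~\ref{dual} and the Hahn-Banach theorem, the $z$-marginal of every balanced measure lies in $\mathcal K$. The first part of Lemma~\ref{balanced} gives $\mathcal V\subset\mathcal K$. The reverse inclusion holds because $\mathcal V$ is closed and convex and contains each $\rho^\sigma$. Now (i) follows from the second part of Lemma~\ref{balanced}. In (ii) every limit point of $\pi_t$ is carried by the graph of $\sigma$, so Lemma~\ref{unique} applies.

For (iii), since $\rho\in\mathcal K$, there are finite lists of feedbacks whose average laws converge to $\rho$. Repeating each list often enough before passing to the next, we obtain a sequence with $n^{-1}\sum_{j\le n}\rho^{\sigma_j}\to\rho$. Let $\zeta_0=0$ and $\zeta_j=\inf\{t:L(t)>j\}$, and use $I=\sigma_j(Z)$ on $[\zeta_{j-1},\zeta_j)$. The times $\zeta_j$ are finite by (\ref{rate}), and $Z(\zeta_j)=0$. They tend to infinity, because $\tilde X(\zeta_j)=-j$ and the integral of a bounded predictable process is bounded on bounded intervals. So $I$ is an integrand.

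Fix $\alpha>0$, let $f(z)=e^{-\alpha z}$, and put $Y_j=\int_{\zeta_{j-1}}^{\zeta_j}I(s)f(Z(s))ds$. By the strong Markov property the $Y_j$ are independent, and the law of $Y_j$ depends only on $\sigma_j$. By (\ref{sand}) and Lemma~\ref{ratio}, $\sup_jEY_j^2<\infty$. If a single feedback $\sigma$ were used in every cycle, then (ii) and (\ref{rate}) would give
\[
\frac1n\sum_{j\le n}Y_j=\frac{\Lambda(\zeta_n)}{L(\zeta_n)}\rho_{\zeta_n}(f)\to\frac{\rho^\sigma(f)}\mu .
\]
This shows that $EY_j=\rho^{\sigma_j}(f)/\mu$. For our sequence, Kolmogorov's strong law now gives $n^{-1}\sum_{j\le n}Y_j\to\rho(f)/\mu$. By monotonicity, $\Lambda(t)\rho_t(f)/L(t)$ has the same limit, and so $\rho_t(f)\to\rho(f)$. Taking all rational $\alpha$ completes the proof.\qed

\begin{Remark}\rm
Consider an M/G/1 queue with load $p<1$, in which both the service speed and the size of an arriving job are multiplied by a feedback $\sigma(Z)$. Let $B_1,B_2,\ldots$ be independent, with the stationary excess law of the unscaled service time. Then $\rho^\sigma$ is the law of the recursion $V_0=0$, $V_n=V_{n-1}+\sigma(V_{n-1})B_n$, stopped at an independent index which equals $n$ with probability $(1-p)p^n$. For $\sigma\equiv1$ this is the familiar geometric sum.
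\end{Remark}

\begin{Remark}\rm
The weight $I$ in (\ref{PK}) cannot be omitted. If $X$ is a Brownian motion with drift and $I=\sigma(Z)$, then $W=\int_0^Zdy/\sigma(y)$. By Theorem~\ref{laws}(ii), the weighted and unweighted laws of $W$ then differ unless $\sigma$ is constant on $\mathbb R_+$.
\end{Remark}

\section{Tail bounds for inputs with negative jumps}\label{sec:neg}

Now let $X$ be any one-dimensional L\'evy process with $EX(1)=-\mu\in(-\infty,0)$, and write $Ee^{i\xi X(1)}=e^{\psi(\xi)}$. Define $\tilde X$, $L$, $Z$, $\rho_t$ and $W^*$ as before. The process $L$ may jump, and $L^c$ denotes its continuous part.

The Wiener-Hopf factorization (Chapter~VI of \cite{bertoin}; for compound Poisson processes, its random walk form) provides subordinators $H$ and $\hat H$, with Laplace exponents $\eta$ and $\hat\eta$, such that $H(T)$ has the law of $W^*$ and $-\psi(\xi)=(1+\eta(-i\xi))\hat\eta(i\xi)$. Dividing by $i\xi$ and letting $\xi\to0$ shows that $\hat H(n)/n\to\mu$ in probability, so $E\hat H(1)=\mu$. Hence $\hat\eta(\alpha)=\mu\alpha Ee^{-\alpha\chi}$, where $\chi\ge0$ is the stationary overshoot of $\hat H$, and
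\begin{equation}\label{WH}
\psi(\xi)=-i\mu\xi\,(1+\eta(-i\xi))\,Ee^{-i\xi\chi}.
\end{equation}
Let $\G_u$ be given by (\ref{gen}) with the drift and L\'evy measure of this $H$, acting on functions on $\mathbb R$.

\begin{Lemma}\label{two}
Let $a\le I\le b$, and let $g$ be infinitely differentiable, with $g$ and $g'$ bounded. Put $\Psi(u,z)=E(g-\G_ug)(z-u\chi)$. Then a.s.
\begin{equation}\label{twoeq}
\mu\int_0^tI(s)\Psi(I(s),Z(s))ds=g(0)L^c(t)+\sum_{s\le t}\int_{-\Delta L(s)}^0g(y)dy+o(t).
\end{equation}
\end{Lemma}

\proof
Let $G(z)=\int_0^zg(y)dy$ and let $\mathcal L_u$ be the generator of $uX$. Then $\mathcal L_uG(z)=-\mu u\Psi(u,z)$. For a compactly supported smooth function in place of $G$, this follows from (\ref{WH}) by Fourier inversion. In general, multiply $G$ by $\kappa(z/n)$, with $\kappa$ a smooth cutoff function. The first two derivatives stay bounded and $E|X(1)|<\infty$, so dominated convergence applies.

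When $\Delta L(s)>0$ we have $Z(s)=0$ and $Z(s-)+\Delta\tilde X(s)=-\Delta L(s)$. It\^o's formula therefore gives
\[
G(Z(t))=\int_0^t\mathcal L_{I(s)}G(Z(s))ds+g(0)L^c(t)+\sum_{s\le t}\int_{-\Delta L(s)}^0g(y)dy+Q(t).
\]
Here $Q$ is a Brownian integral with bounded integrand, plus the compensated sum of $G(Z(s-)+I(s-)x)-G(Z(s-))$ over the jumps $(s,x)$ of $X$. We truncate as in Lemma~4 of \cite{kb}. The Brownian part and the jumps with $|x|\le k$ contribute $o(t)$, by (\ref{slln}). The rest is at most $2b\|g\|_\infty t\int_{|x|>k}|x|\nu(dx)+o(t)$ in modulus. Letting $k\to\infty$ shows that $Q(t)=o(t)$. Finally, $G(Z(t))=o(t)$ by (\ref{rate}).\qed

\begin{Theorem}\label{neg}
Let $X$ be a one-dimensional L\'evy process with finite negative mean. There are constants $C<\infty$, depending only on $X$, and $c>0$, depending only on $X$ and $b/a$, such that for every integrand with $a\le I\le b$ and every $x\ge0$, a.s.,
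\[
cP(aW^*>x)\le\liminf_{t\to\infty}\rho_t(x,\infty)\le\limsup_{t\to\infty}\rho_t(x,\infty)\le CP(bW^*>x).
\]
\end{Theorem}

\proof
If $W^*=0$ a.s., then $X$ is nonincreasing and $Z\equiv0$. Otherwise, the strong Markov property gives
\begin{equation}\label{nwu}
P(W^*>y+r)\ge P(W^*>y)P(W^*>r)>0,\qquad y\in\mathbb R,\ r\ge0 .
\end{equation}
Let $f:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $f'$ of compact support. For $w\in\{a,b\}$ put $g_w(z)=Ef(z+wW^*)$. This is the resolvent of $wH$ at rate one, so $g_w-\G_wg_w=f$. As $g_w$ is nondecreasing, $\G_ug_w$ is nondecreasing in $u$. Thus
\begin{equation}\label{mono}
g_a-\G_ug_a\le f\le g_b-\G_ug_b,\qquad a\le u\le b .
\end{equation}

For the upper bound choose $r$ with $P(\chi\le r)\ge1/2$, and use Lemma~\ref{two} with $g=g_b$. By (\ref{mono}), $\Psi(u,z)\ge f(z-br)/2$. The right side of (\ref{twoeq}) is at most $g_b(0)L(t)+o(t)$. Take $\one{z>x-br}\le f(z)\le\one{z>x-b(r+1)}$ and divide by $\mu\Lambda(t)$. Then (\ref{rate}) and (\ref{nwu}) give
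\[
\limsup_{t\to\infty}\rho_t(x,\infty)\le2P\big(bW^*>x-b(r+1)\big)\le\frac{2P(bW^*>x)}{P(W^*>r+1)} .
\]

For the lower bound choose instead $r>0$ with $\int(|y|b/a-r)^+\nu(dy)\le\mu/2$, and use $g=g_a$. Now $\Psi(u,z)\le f(z)$. The right side of (\ref{twoeq}) is at least
\[
g_a(-ar)\Big(L(t)-\sum_{s\le t}(\Delta L(s)-ar)^+\Big)+o(t).
\]
Since $\Delta L\le b|\Delta X|$, the sum is at most $a\mu t/2+o(t)\le\mu\Lambda(t)/2+o(t)$. Taking $\one{z>x+a}\le f(z)\le\one{z>x}$ gives
\[
\liminf_{t\to\infty}\rho_t(x,\infty)\ge\tfrac12P\big(aW^*>x+a(r+1)\big)\ge\tfrac12P(W^*>r+1)P(aW^*>x).
\]
\qed

\medskip
In contrast with Corollary~\ref{bounds}, one cannot take $C=1$ in general. Let $X$ jump by $+1$ at rate one and by $-1$ at rate two. Let $I=b=1$ when $Z=0$, and $I=a=3/4$ otherwise. Then $Z$ is a Markov chain on $\{0,\frac14,1,\frac74,\ldots\}$, and its stationary probability of $0$ is $1/3$. For $0<x<1/4$ we get $\rho_t(x,\infty)\to3/5$, whereas $P(bW^*>x)=1/2$.

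\end{document}
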